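# Euclidean Subsets of Curves under the Fréchet Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buchin and Rohde showed that a set of polygonal curves under the Fréchet distance need not embed isometrically into $\mathbb R^d$, even if it consists of line segments. We ask how large a subset can always be embedded. Let $d\ge2$. Any $n$ line segments in $\mathbb R^d$ include $n^{\Omega((d\ln d)^{-2/3})}$ that embed isometrically into $\mathbb R^d$. Some sets of $n$ segments include at most $d^{O(1)}n^{O(\sqrt{\ln d/d})}$ that embed isometrically into any Euclidean space. Among curves with three vertices there are arbitrarily large sets of which no four embed. For bounded complexity and dimension, subsets of polynomial size return once distortion $1+\varepsilon$ is allowed. Our main tool is a Ramsey theorem for graphs of sign rank $r$. It raises the exponent $\Omega(1/r)$, which follows from work of Alon et al., to $\Omega((r\ln r)^{-2/3})$.

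## 1 Introduction

Many algorithms in data analysis are designed for points in Euclidean space. They apply to curves whenever the curves can be replaced by points with the same distances. In their work on coresets, Buchin and Rohde [6] show that this is not always possible, not even for line segments. Their obstruction is a single small configuration, so it leaves open whether a large part of every input can be treated as points.

In our setting, we are given $n$ curves in $\mathbb R^d$, where $d\ge2$, and look for a large subset that is isometric to a Euclidean point set. Here line segments differ sharply from all more complex curves.

For curves with three vertices, only three curves can be guaranteed, however large $n$ is (Theorem 3.1). This concerns exact isometry: for fixed complexity, dimension and $\varepsilon$, polynomially many curves embed with distortion $1+\varepsilon$ (Theorem 3.2).

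For line segments there is always an isometric subset of size $n^\theta$. The best exponent $\theta$ satisfies
$$c\,(d\ln d)^{-2/3}\le\theta\le C\sqrt{\ln d/d}$$
with absolute constants $c,C>0$ (Theorems 4.5 and 5.3). The lower bound is our main result. The two bounds do not match, and we do not settle the isometric question for $d=1$.

**Related Work** To the best of our knowledge, this question has not been studied for curves. Known embeddings for the Fréchet distance, such as [7, 8, 13], map curves approximately to curves of lower dimension. For general metric spaces, Bourgain et al. [5] showed that the largest guaranteed subset with Euclidean distortion $1+\varepsilon$ has size $\Theta(\log n)$, for small fixed $\varepsilon$. Bartal et al. treated larger distortions [3] and found arbitrarily large metric spaces with no four points isometric to a Euclidean set [4].

For line segments the question leads to graphs defined by the sign of an inner product in $\mathbb R^r$. Alon et al. [2] proved that such a graph has two vertex sets, each a $2^{-O(r)}$ fraction of the whole, with all or no edges between them. Recursion gives a clique or an independent set of size $n^{\Omega(1/r)}$, and hence $\theta=\Omega(1/d)$. We are not aware of a better dependence on $r$.

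Our improvement uses Forster's normalization [9]. It also uses two ideas from work on the log-rank conjecture: passing to denser submatrices by discrepancy, and finding almost monochromatic submatrices with random hyperplanes [11, 14, 15]. Forster's normalization has been used before to obtain margins for point location [10].

## 2 Preliminaries

▶ **Definition 2.1.** The *complexity* of a polygonal curve is its number of vertices. The *Fréchet distance* of curves $\tau,\tau'\colon[0,1]\to\mathbb R^d$ is $d_F(\tau,\tau')=\inf_f\max_t\|\tau(f(t))-\tau'(t)\|$, where $f$ ranges over the increasing bijections of $[0,1]$. Curves at distance zero are identified.

We write a line segment as the pair $(p,q)\in\mathbb R^{2d}$ of its initial point and end point. By convexity,
$$d_F\big((p,q),(p',q')\big)=\max\{\|p-p'\|,\|q-q'\|\}.$$

▶ **Definition 2.2.** A finite metric space is *Euclidean* if it embeds isometrically into a Euclidean space of some dimension.

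By compactness, a limit of Euclidean metrics on a fixed finite set is Euclidean. So a non-Euclidean metric remains non-Euclidean under small perturbations.

▶ **Definition 2.3.** For a finite set $T$ of segments, the *power* $T^t$ consists of the segments $\sum_{j=1}^t\delta^{j-1}\tau_j$ with $\tau_1,\dots,\tau_t\in T$, where $\delta>0$ is sufficiently small.

This is the familiar lexicographic product, cf. [3]. If two sequences first differ at position $j$, then the difference of their segments, divided by $\delta^{j-1}$, tends to $\tau_j-\tau_j'$ as $\delta\to0$.

▶ **Definition 2.4.** A graph has *sign rank at most $r$* if its vertices have vectors $x_v,y_v\in\mathbb R^r$ such that, for $u\ne v$, the product $\langle x_u,y_v\rangle$ is positive on edges and negative on non-edges. By $\alpha$ and $\omega$ we denote the independence number and the clique number.

Unless stated otherwise, all constants are absolute. We use the following known results.

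* **Forster's theorem [9].** Suppose that any $r$ of the vectors $x_1,\dots,x_N\in\mathbb R^r$ are linearly independent, where $N\ge r$. Then there is an invertible matrix $M$ such that the vectors $\hat x_i=Mx_i/\|Mx_i\|$ satisfy $\frac1N\sum_i\hat x_i\hat x_i^{\top}=\frac1rI$.
* **Grothendieck factorization, cf. [12].** Suppose that a real matrix $H$ satisfies $\sum_{u,v}H_{uv}s_ut_v\le D$ for all signs $s_u,t_v$. Then $H_{uv}=\sqrt{a_ub_v}\,H'_{uv}$ for probability vectors $a,b$ and a matrix $H'$ of operator norm at most $2D$. By setting $H'_{uv}=0$ where $a_ub_v=0$, we may assume that $H'$ and $H$ have the same rank.
* **Gaussian estimates, cf. [16].** Let $x$ be a standard Gaussian vector. If $F$ is $\lambda$-Lipschitz, each of the events $F(x)\ge\mathbb EF+t$ and $F(x)\le\mathbb EF-t$ has probability at most $e^{-t^2/(2\lambda^2)}$. If $y_1,\dots,y_K$ have pairwise distances at least $\rho$, then $\mathbb E\max_j\langle x,y_j\rangle\ge c\rho\sqrt{\ln K}$ (Sudakov's inequality).

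## 3 How Many Curves Behave like Points?

Any three points of a metric space embed into the plane. We show that nothing more can be guaranteed once a curve may bend. The curves we construct approximate the leaves of a star whose edge lengths grow geometrically.

▶ **Theorem 3.1.** *For all $d\ge2$ and $n$, there are $n$ curves of complexity 3 in $\mathbb R^d$ of which no four form a Euclidean set.*

**Proof.** Let $h_j=10^j$. We first consider the metric on $\{1,\dots,n\}$ with distances $h_i+h_j$. Suppose that $i<j<k<l$ embed isometrically, with $i$ at the origin. Let $e_j,e_k,e_l$ be the unit vectors towards the other three points. By the law of cosines,
$$1-\langle e_j,e_k\rangle=\frac{2h_jh_k}{(h_i+h_j)(h_i+h_k)}\ge2\Big(\frac{10}{11}\Big)^2>\frac32 .$$
The same holds for the other two pairs. This gives $\|e_j+e_k+e_l\|^2<0$, which is impossible.

It remains to approximate this metric by curves. Let $f_j\colon[0,1]\to\mathbb R$ rise linearly from $-h_j$ to $h_j$ on $[0,\delta^j]$ and be constant afterwards. For $i<j$, evaluation at $\delta^j$ gives
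$$h_i+h_j-2h_i\delta\le\|f_i-f_j\|_\infty\le h_i+h_j .$$
Let $\tau_j(t)=(\lambda t,f_j(t))$, a planar curve with three vertices, and let $K$ be a common Lipschitz constant of the $f_j$. Points of two such curves at distance at most $D$ have parameters within $D/\lambda$. Hence
$$d_F(\tau_i,\tau_j)\le\|f_i-f_j\|_\infty\le(1+K/\lambda)\,d_F(\tau_i,\tau_j).$$
Choose $\delta$ small and then $\lambda$ large. ◀

Allowing a small distortion changes the answer. This follows by combining [2] with [3].

▶ **Theorem 3.2.** *For all $m,d$ and $\varepsilon\in(0,1)$ there is a $\theta>0$ such that any $n$ curves of complexity at most $m$ in $\mathbb R^d$ include at least $n^\theta$ that embed into a Euclidean space with distortion at most $1+\varepsilon$.*

**Proof.** Let $\delta=\varepsilon/7$. By [3], every $n$-point metric space has a subset of size at least $n^{\theta_1}$, with $\theta_1=\theta_1(\delta)>0$, of the following form. Its points are the leaves of a rooted tree with labels $\Delta(v)$, the children of $v$ have labels at most $\delta\Delta(v)$, and leaves with lowest common ancestor $v$ have distance in $[\Delta(v),3\Delta(v)]$.

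At an inner node $v$, choose one leaf below each child. Divide $[\Delta(v),3\Delta(v)]$ into $O(1/\delta)$ intervals of length at most $\delta\Delta(v)$. Color each pair of children by the interval containing the distance of their chosen leaves.

A condition $d_F\le t$ is semi-algebraic in the vertices, with complexity bounded in terms of $m$ and $d$ [1]. Graphs defined by such conditions have cliques or independent sets of polynomial size [2]. Applying this once per threshold, we obtain $b=b(m,d,\delta)>0$ such that any $j$ children include a monochromatic set of at least $j^b$.

Let $w_1\ge w_2\ge\cdots$ be the fractions of the leaves of $v$ below its children. Choose $\theta_2\in(0,\frac12]$ with $\sum_{j\ge2}j^{-b/(2\theta_2)}<1$. We claim that some monochromatic set has $\sum w_j^{\theta_2}\ge1$. Otherwise $w_1<1$ and $w_j<j^{-b/\theta_2}$ for all $j$. Since any pair is monochromatic, also $w_2^{\theta_2}<1-w_1$. We get the contradiction
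$$1-w_1=\sum_{j\ge2}w_j\le\sqrt{w_2}\sum_{j\ge2}j^{-b/(2\theta_2)}<1-w_1 .$$

Keep such a set of children at every node. By induction on the tree, at least $n^{\theta_1\theta_2}$ leaves remain. Their distances with lowest common ancestor $v$ differ by at most $7\delta\Delta(v)$. They are therefore within a factor $1+\varepsilon$ of an ultrametric, and finite ultrametrics are Euclidean, cf. [3]. ◀

## 4 Large Euclidean Subsets of Line Segments

Join two segments if their distance is attained at the initial points. Cliques and independent sets of this graph embed into $\mathbb R^d$, and its sign rank is $O(d)$. So we study graphs of sign rank at most $r$, where $r\ge4$. After a perturbation, any $r$ of the vectors $x_v$ are linearly independent.

The recursion of Alon et al. loses a factor $e^{O(r)}$ on every level. We perform
$$L=\lceil(r\ln r)^{1/3}\rceil$$
levels at a total loss of $e^{O(r\ln r)}$. On each level we tolerate a few pairs of the wrong sign, which is much cheaper. Afterwards, one subdivision removes the errors of all $L$ levels at once.

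For an invertible matrix $M$, let
$$\hat x_u=\frac{Mx_u}{\|Mx_u\|},\qquad \hat y_v=\frac{M^{-\top}y_v}{\|M^{-\top}y_v\|},\qquad Z_M(u,v)=\langle\hat x_u,\hat y_v\rangle .$$
The sign of $Z_M(u,v)$ is that of $\langle x_u,y_v\rangle$. Let $\eta=64^{-L}$. A *split* consists of disjoint nonempty vertex sets $A,B$ of equal size, a matrix $M$ and a sign $s$, such that all but at most an $\eta$-fraction of the pairs in $A\times B$ satisfy
$$sZ_M(u,v)\ge\frac1{8r^2}.\tag{1}$$

▶ **Lemma 4.1.** *Every set $X$ of at least $2r$ vertices contains a split with $|A|\ge e^{-O(L^2)}|X|$.*

**Proof.** Divide $X$ into sets $A_0,B_0$ whose sizes differ by at most one. A *rectangle* is a product of subsets of $A_0$ and $B_0$. Put
$$w=\max\{64,\;L^2/\ln r\},\qquad \kappa=\frac{w}{96(r+1)}\le1,\qquad t=\Big\lceil\frac\pi\kappa\ln\frac{80r^2}{\eta}\Big\rceil .$$
Since $r\ln r\le L^3$ and $\ln r=O(L)$, both $w\ln r$ and $t$ are $O(L^2)$.

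*Step 1: a biased rectangle.* Choose $M$ by Forster's theorem for $A_0$, and write $Z=Z_M$. The mean of $Z^2$ on $A_0\times B_0$ is $1/r$. Expanding one factor $Z$ in coordinates, we find a coordinate $i$ with $\mathbb E[Z(u,v)\hat x_{u,i}\hat y_{v,i}]\ge1/r^2$.

This expression is linear in each of the numbers $\hat x_{u,i},\hat y_{v,i}\in[-1,1]$, so we can replace them by signs without decreasing it. The signs define four rectangles. Hence there are a rectangle $R$ and a sign $s$ with $\mathbb E[sZ\mathbf 1_R]\ge1/(4r^2)$.

*Step 2: a rectangle of small discrepancy.* Let $\mu(R)$ be the fraction of $A_0\times B_0$ in $R$, and let $\gamma(R)$ be the mean of $sZ$ on $R$. Among the rectangles with $\gamma(R)>0$, let $R_1=A_1\times B_1$ maximize $\mu(R)\gamma(R)^w$. By Step 1 the maximum is at least $(4r^2)^{-w}$. Both factors are at most 1, so
$$\mu(R_1)\ge(4r^2)^{-w},\qquad \gamma:=\gamma(R_1)\ge\frac1{4r^2}.$$

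On $R_1$ consider $H=sZ-\gamma$, which has mean zero and rank at most $r+1$. If a rectangle $R$ is a $\nu$-fraction of $R_1$, maximality gives $\gamma(R)\le\gamma\nu^{-1/w}$. By the weighted AM–GM inequality,
$$\mathbb E_{R_1}[H\mathbf 1_R]\le\gamma(\nu^{1-1/w}-\nu)\le\gamma/w .$$
The complement of $R$ in $R_1$ consists of two rectangles, so also
$$\mathbb E_{R_1}[H\mathbf 1_R]\ge-2\gamma/w.\tag{2}$$
It follows that $\mathbb E_{R_1}[H_{uv}s_ut_v]\le6\gamma/w$ for all signs $s_u,t_v$.

*Step 3: short vectors.* Grothendieck factorization gives
$$H_{uv}=|A_1||B_1|\sqrt{a_ub_v}\,H'_{uv},\qquad\|H'\|\le12\gamma/w .$$
By the singular value decomposition, $H'_{uv}=\langle\xi'_u,\zeta'_v\rangle$ with $\sum_u\|\xi'_u\|^2\le(r+1)\|H'\|^2$ and $\sum_v\|\zeta'_v\|^2\le r+1$.

Put $\xi_u=|A_1|\sqrt{a_u}\,\xi'_u$ and $\zeta_v=|B_1|\sqrt{b_v}\,\zeta'_v$, so that $H_{uv}=\langle\xi_u,\zeta_v\rangle$. By Cauchy–Schwarz, their mean lengths are at most $12\sqrt{r+1}\,\gamma/w$ and $\sqrt{r+1}$, respectively.

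Let $A_2$ and $B_2$ consist of the vertices whose length is at most twice the respective bound. They contain at least half of $A_1$ and $B_1$. The product of the doubled bounds is $\gamma/(2\kappa)$. Dividing by these bounds and adding two coordinates, we obtain unit vectors for $A_2$ and $B_2$ with inner products
$$\rho_{uv}=2\kappa H_{uv}/\gamma .$$

Call a pair *bad* if $H_{uv}<-\gamma/2$, and *fair* if $H_{uv}\ge-\gamma/4$. Bad pairs have $\rho_{uv}<-\kappa$, and fair pairs have $\rho_{uv}\ge-\kappa/2$. Every pair that is not bad satisfies (1).

By (2), the mean of $H$ on $A_2\times B_2$ is at least $-8\gamma/w\ge-\gamma/8$. Since $H\le1$, the fraction of fair pairs is at least $\gamma/10\ge1/(40r^2)$.

*Step 4: random hyperplanes.* Draw $t$ independent standard Gaussian vectors. Keep the vertices whose unit vector has positive inner product with all of them. A pair survives with probability $f(\rho_{uv})^t$, where
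$$f(\rho)=\frac14+\frac{\arcsin\rho}{2\pi}.$$
Let $f_0=f(-\kappa/2)\in[\frac16,\frac14]$. Then $f(-\kappa)\le f_0-\kappa/(4\pi)\le(1-\kappa/\pi)f_0$.

Let $S$ and $S_{\rm bad}$ be the numbers of surviving pairs and surviving bad pairs, divided by $|A_2||B_2|$. By the choice of $t$,
$$\mathbb E[S-S_{\rm bad}/\eta]\ge\frac{f_0^t}{40r^2}-\frac{e^{-\kappa t/\pi}f_0^t}{\eta}\ge\frac{6^{-t}}{80r^2}.$$
Some outcome attains this bound. Its surviving rectangle has at most an $\eta$-fraction of bad pairs and is an $e^{-O(L^2)}$-fraction of $A_0\times B_0$. So both of its sides have size at least $e^{-O(L^2)}|X|$. By averaging, the larger side can be reduced to the size of the smaller without increasing the fraction of bad pairs. ◀

Different splits use different matrices. Subdividing for each matrix separately and multiplying the numbers of parts would cost $e^{O(Lr\ln r)}$. All the subdivisions live in the same $r$-dimensional space, however, so their common refinement is much smaller.

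▶ **Lemma 4.2.** *For any invertible $M_1,\dots,M_L$, the set $\mathbb R^r\setminus\{0\}$ has a partition into $e^{O(r\ln r)}$ classes such that any $x,x'$ in one class satisfy, for all $i$,*
$$\Big\|\frac{M_ix}{\|M_ix\|}-\frac{M_ix'}{\|M_ix'\|}\Big\|\le\frac1{32r^2}.$$

**Proof.** Let $N=32r^3$. Classify $x$ by the signs, in $\{-,0,+\}$, of the linear forms
$$(M_ix)_a-\tfrac jN(M_ix)_b\qquad(i\le L,\ \ a,b\le r,\ \ j\in\mathbb Z,\ |j|\le N).$$
There are $h=r^{O(1)}$ forms. An arrangement of $h$ hyperplanes in $\mathbb R^r$ has at most $(2h+1)^r$ faces, which bounds the number of classes.

Let $z=M_ix$. The class determines a coordinate $b$ of largest absolute value, the sign of $z_b$, and every ratio $z_a/z_b$ up to $1/N$. So it determines $z/|z_b|$ up to distance $\sqrt r/N$. Normalizing vectors of length at least 1 does not increase distances. ◀

▶ **Lemma 4.3.** *There is a $\Lambda=e^{O(r\ln r)}$ with the following property. Every set $X$ of at least $\Lambda$ vertices contains disjoint sets of size at least $|X|/\Lambda$, indexed by the leaves of a complete binary tree of height $L$. For every inner node, either all or no edges are present between the sets in its left subtree and those in its right subtree.*

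**Proof.** We assign random vertex sets to the nodes, starting with $X$ at the root. At an inner node with set $Y$, repeatedly remove a split given by Lemma 4.1 until less than half of $Y$ remains. This yields disjoint splits $(A_i,B_i)$ with
$$|A_i|\ge e^{-O(L^2)}|Y|,\qquad\sum_i|A_i|\ge|Y|/4 .$$
Choose one of them with probability proportional to $|A_i|$. Give $A_i$ to the left child and $B_i$ to the right child, and continue independently in the two subtrees.

All sets have size at least $e^{-O(L^3)}|X|=e^{-O(r\ln r)}|X|$. For suitable $\Lambda$ this is at least $4r$, so Lemma 4.1 always applies. At each leaf, choose a uniformly random *representative* from its set.

Condition on the set $Y$ of a node of height $j$. By induction on $j$, the representative of a fixed leaf below it equals any given vertex with probability at most $4^j/|Y|$. Given the split at the lowest common ancestor of two leaves, their representatives are independent. They therefore violate (1) for this split with probability at most $16^L\eta=4^{-L}$. With probability more than $1/2$, no pair of leaves has such a violation.

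For each leaf, apply Lemma 4.2 to the matrices of its ancestors, and again to their inverse transposes. Classify the vertices $v$ of the leaf by the classes of $x_v$ and $y_v$, respectively. This gives at most $P=e^{O(r\ln r)}$ classes. The representative lies in a class holding less than a $2^{-L-2}/P$ fraction of the leaf's set with probability at most $2^{-L-2}$. With probability at least $3/4$, this happens at no leaf.

Fix an outcome with both properties, and keep at each leaf the class of its representative. Replacing two representatives by members of their classes changes the relevant value $Z_M$ by at most $1/(16r^2)$. By (1), its sign remains $s$. The classes have size at least $e^{-O(r\ln r)}|X|$. ◀

▶ **Theorem 4.4.** *There is a $c>0$ such that, for $r\ge4$, every $n$-vertex graph of sign rank at most $r$ satisfies*
$$\alpha\,\omega\ge2^{-L}\,n^{c(r\ln r)^{-2/3}},\qquad\text{where }L=\lceil(r\ln r)^{1/3}\rceil .$$

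**Proof.** Suppose that two disjoint vertex sets have all or no edges between them. For their union, one of $\alpha,\omega$ is the sum of the values on the two sets and the other is their maximum. So $\alpha\omega$ for the union is at least the sum of the two products.

In Lemma 4.3, the product $\alpha\omega$ for $X$ is thus at least the sum of the products for the $2^L$ leaves. By induction, $|X|\ge\Lambda^j$ implies $\alpha\omega\ge2^{Lj}$. Take $j=\lfloor\ln n/\ln\Lambda\rfloor$ and use $L/\ln\Lambda=\Omega((r\ln r)^{-2/3})$. ◀

For line segments, taking powers removes the factor $2^{-L}$.

▶ **Theorem 4.5.** *There is a $c>0$ such that, for $d\ge2$, every set of $n$ line segments in $\mathbb R^d$ has a subset of size at least $n^{c(d\ln d)^{-2/3}}$ that embeds isometrically into $\mathbb R^d$. The embedding maps all its segments to their initial points, or all to their end points.*

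**Proof.** Let $G$ join $(p,q)$ and $(p',q')$ if $\|p-p'\|\ge\|q-q'\|$. Multiplying all initial points by a number slightly larger than 1 removes ties and preserves $G$. Call the resulting set $T$.

In the corresponding graph on $T^t$, two sequences are adjacent exactly if their first differing entries are adjacent in $G$. So this graph has independence number $\alpha(G)^t$ and clique number $\omega(G)^t$. It has no ties, and
$$\|p-p'\|^2-\|q-q'\|^2=\big\langle(p,\,q,\,\|p\|^2-\|q\|^2,\,1),\ (-2p',\,2q',\,1,\,\|p'\|^2-\|q'\|^2)\big\rangle .$$
Hence its sign rank is at most $2d+2$.

Apply Theorem 4.4, take $t$-th roots and let $t\to\infty$. We obtain $\alpha(G)\omega(G)\ge n^{\Omega((d\ln d)^{-2/3})}$. The larger of a maximum clique and a maximum independent set is the required subset. ◀

## 5 Line Segments without Large Euclidean Subsets

A Euclidean set of segments need not be a clique or an independent set, so an upper bound needs more than a Ramsey graph. We use the following obstruction. In this section, two segments are *adjacent* if $\|q-q'\|>\|p-p'\|$.

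▶ **Lemma 5.1.** *A set of segments in $\mathbb R^d$ is not Euclidean if its graph contains an induced matching with $d+2$ edges.*

**Proof.** Give both segments of a matching edge $e$ the same coefficient $c_e$. The conditions $\sum_uc_u=0$ and $\sum_uc_up_u=0$ are $d+1$ linear equations in $d+2$ unknowns, so they have a nonzero solution.

For any points $z_u$ in a Euclidean space we then have
$$\sum_{u,v}c_uc_v\|z_u-z_v\|^2=-2\Big\|\sum_uc_uz_u\Big\|^2\le0,$$
with equality for $z_u=p_u$. On the other hand,
$$\sum_{u,v}c_uc_v\,d_F(u,v)^2=2\sum_{e=uv}c_e^2\big(\|q_u-q_v\|^2-\|p_u-p_v\|^2\big)>0.\qquad◀$$

We choose segments at random and contract their end points slightly. Every large subset then spans a sparse but nonempty graph, which forces an induced matching.

▶ **Lemma 5.2.** *For sufficiently large $d$, there are $e^{\Omega(\sqrt{d\ln d})}$ segments in $\mathbb R^d$ and a number $K=d^{O(1)}$ such that no $K$ of the segments form a Euclidean set.*

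**Proof.** Let $\sigma=\sqrt{d\ln d}$, $N=\lfloor e^{\sigma/4}\rfloor$ and $\beta=1-8\sigma/d$. Draw independent standard Gaussian vectors $x_v=(a_v,b_v)\in\mathbb R^{2d}$ for $v\le N$. The segment of $v$ is $(a_v,\sqrt\beta\,b_v)$. Put $y_v=(a_v,-\beta b_v)$.

Call $v$ *typical* if $\|a_v\|^2$ and $\|b_v\|^2$ are within $10\sqrt d$ of $d$. For typical $u\ne v$, the difference $\|q_u-q_v\|^2-\|p_u-p_v\|^2$ is within $40\sqrt d\le2\sigma$ of $2\langle x_u,y_v\rangle-16\sigma$. Hence
$$\langle x_u,y_v\rangle>9\sigma\ \Longrightarrow\ u,v\text{ are adjacent}\ \Longrightarrow\ \langle x_u,y_v\rangle\ge7\sigma.\tag{3}$$
By Chebyshev's inequality, a vertex is typical with probability at least $0.96$. So with probability at least $0.9$, at least half of the vertices are typical.

Call a sequence $B$ of distinct vertices *regular* if

* $\|y_v\|^2\le3d$ and $\|y_u-y_v\|\ge\sqrt d$ for all distinct $u,v\in B$, and
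* the mean of any $d$ of its vectors $y_v$ has length at most $3\sqrt{\ln N}$.

The first condition fails somewhere with probability at most $N^2e^{-\Omega(d)}$. By Gaussian concentration, a fixed mean is longer than $\sqrt2+2\sqrt{\ln N}$ with probability at most $N^{-2d}$. Thus all sequences are regular with probability $1-o(1)$.

For a regular $B$, any maximum of linear functions given by such means is $3\sqrt{\ln N}$-Lipschitz. At a standard Gaussian vector $x$, it deviates from its expectation by at least $2\sigma$ in a given direction with probability at most
$$e^{-4\sigma^2/(18\ln N)}\le N^{-3}.\tag{4}$$
We use two functions of this kind.

*First function.* For $|B|=k:=24d(d+2)$, let $F_B(x)$ be the mean of the $d$ largest values $\langle x,y_v\rangle$ with $v\in B$. With $h=\sqrt{12}\,\sigma$,
$$\mathbb EF_B\le h+\frac1d\sum_{v\in B}\mathbb E\big(\langle x,y_v\rangle-h\big)_+\le h+\frac kd\sqrt{3d}\,e^{-h^2/(6d)}\le5\sigma .$$
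Call $u\notin B$ *exceptional* for $B$ if $F_B(x_u)\ge7\sigma$.

*Second function.* For $|B|=k':=d^{C_1+1}$, divide $B$ into $d$ consecutive groups of equal size. Let $F'_B(x)$ be the mean, over the groups, of the largest value $\langle x,y_v\rangle$ in the group. By Sudakov's inequality, $\mathbb EF'_B\ge11\sigma$ for a sufficiently large integer constant $C_1$. Call $u\notin B$ *exceptional* for $B$ if $F'_B(x_u)\le9\sigma$.

Given the vectors of $B$, the other vertices are independent. By (4), for either size, the probability that some regular $B$ has at least $|B|$ exceptional vertices is at most $N^{2|B|}N^{-3|B|}$.

Fix an outcome in which all sequences are regular, each $B$ has fewer than $|B|$ exceptional vertices, and at least $N/2$ vertices are typical. Keep only the typical vertices. By (3), their graph has two properties:

1. For every set $B$ of $k$ vertices, fewer than $k$ other vertices have at least $d$ neighbors in $B$.
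2. Every set of $2k'$ vertices spans an edge.

Let $I$ be a set of $K=4k+3k'$ vertices. Call a vertex of $I$ *heavy* if it has at least $K/(8(d+2))$ neighbors in $I$. Choose a random $k$-subset $B\subseteq I$. The number of neighbors of a heavy vertex in $B$ is hypergeometric with mean at least $3d$. By Chebyshev's inequality, it is at least $d$ with probability at least $3/4$. By property 1 this holds for at most $2k$ vertices, so at most $3k$ vertices are heavy.

Delete the heavy vertices. Then repeatedly choose an edge and delete all neighbors of its two vertices. After at most $d+1$ rounds, at least $K-3k-K/4\ge2k'$ vertices remain, so property 2 supplies another edge. We obtain an induced matching with $d+2$ edges, and Lemma 5.1 applies. ◀

▶ **Theorem 5.3.** *There is a $C>0$ such that, for all $d\ge2$ and $n$, some set of $n$ line segments in $\mathbb R^d$ has no Euclidean subset with more than $d^C\,n^{C\sqrt{\ln d/d}}$ elements.*

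**Proof.** For bounded $d$ the claim is trivial if $C$ is large. Otherwise take the set $T$ and the number $K$ from Lemma 5.2, and let $t=\lceil\ln n/\ln|T|\rceil$.

A subset of $T^t$ with more than $K^t$ elements contains $K$ sequences that share a prefix and have pairwise different next entries. After scaling, their distances are arbitrarily close to those of $K$ segments of $T$, provided $\delta$ in Definition 2.3 is small. So they do not form a Euclidean set.

Any $n$ elements of $T^t$ now prove the claim, because $K^t\le K\,n^{\ln K/\ln|T|}$ and $\ln K/\ln|T|=O(\sqrt{\ln d/d})$. ◀
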